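# How deeply must counterfactuals be nested? Decidability and complexity for concept learning in $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Learners based on counterfactuals build a definition by adding exceptions, exceptions to exceptions, and so on. We ask how many such levels an $\mathcal{ALC}$ learning problem needs. Levels are measured by the nesting depth of negation, and a solution must be entailed for the positive examples and refuted for the negative ones. We prove that it is decidable whether $k$ levels suffice, for every $k$, arbitrary A-boxes and general T-boxes. When the examples are described by concept assertions alone, the problem is ExpTime-complete for $k\le1$, not multiply recursive for $k=2$, and $\mathbf F_{\varepsilon_0}$-complete when $k$ is part of the input. The lower bounds use general T-boxes. The last two hold already for deciding whether a given concept can be rewritten with $k$ levels.

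**Keywords** Concept learning · Counterfactuals · Description logics · Nested simulation · Well-quasi-orders

## 1 Introduction

### 1.1 The Scenario

An engineer who extends an ontology often has examples of a concept before having its definition. Iannone, Palmisano and Fanizzi [1] induce the definition by means of Vere's counterfactuals [2]. Their system, YinYang, first lifts each individual to a concept of bounded role depth, and then generalizes the positive examples. If the generalization covers negative examples, the system learns a description of these exceptions and conjoins its negation. The exceptions are learned in the same way, which yields definitions such as
$$G_1\sqcap\neg(G_2\sqcap\neg G_3).$$

Two resources govern this method: the number of levels of exceptions, and the role depth. Example 5.3 of [1] shows that a counterfactual step can fail under the Open World Assumption. Algorithm 1 of [1] increases the role depth until a solution appears. A learner that has not yet succeeded therefore needs to know whether to look deeper or to allow another level.

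### 1.2 Motivations

We study this question for all learners at once, by asking whether *any* solution with at most $k$ nested negations exists. Enumeration does not answer it, because the role depth is unbounded. Our results are as follows.

- The question is decidable for every $k$ and every $\mathcal{ALC}$ knowledge base, including those with cyclic A-boxes (Theorem 4.1).
- For A-boxes without role assertions, it is ExpTime-complete for $k\le1$ and $\mathbf F_{\varepsilon_0}$-complete when $k$ is part of the input (Theorems 5.1 and 6.1). Thus no decision procedure has a time bound that is provably total in Peano arithmetic.
- For $k=2$, no multiply recursive function bounds the role depth that a solution may need under a general T-box (Corollary 6.1).

In modal terms, we decide membership and separation at every level of the negation hierarchy of basic modal logic, relative to global axioms.

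Our notion of solution is that of Definition 4.1 in [1]: negative examples must be provably negative. We go beyond the setting of [1] by admitting general T-boxes, and by allowing a counterfactual to occur inside an existential restriction.

Section 2 discusses related work and Section 3 defines the search space. Section 4 proves decidability, Section 5 gives upper bounds and Section 6 gives lower bounds. The main proofs are in the Appendix.

## 2 Related work

Funk et al. [3] and Jung et al. [4] study the existence of separating concepts. With no bound on negation and all symbols available, the problem considered here is ExpTime-complete. Jung and Kołodziejski [5] decide separability of fixpoint formulae by unrestricted modal formulae. See [6] for a survey of separation problems.

Bounded nesting of negation corresponds to the nested simulations of Groote and Vaandrager [7]. Martens and Groote [8] minimize modal depth and negation nesting when distinguishing two states of a given finite structure. In our problem the structures range over all models of a knowledge base. To our knowledge, decidability of the hierarchy in this setting has not been established before.

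We borrow several ideas.

- Kruskal's theorem [9] and lossy channels were used for modal logics with expanding domains by Gabelaia et al. [10].
- The way we put edges on a finite set of simulating points follows Fernández-Duque's non-deterministic quasimodels [11].
- Iterated labelled trees occur in Selivanov's work on fine hierarchies [12].
- Place and Zeitoun [13] study quantifier alternation on words through chains rather than pairs.
- Our complexity bounds rest on the priority channel systems of Haase, Schmitz and Schnoebelen [14].

The new ingredients are a finite representation for a whole tower of nested preorders (Proposition 4.1), a calculus of chains for nested simulations (Proposition 5.1), and the encoding of priorities by levels of negation (Section 6).

## 3 The search space

Concepts are built from $\top$, $\bot$ and concept names using $\sqcap,\sqcup,\neg$ and $\exists r$. We write $\forall r.C$ for $\neg\exists r.\neg C$. A knowledge base $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of finitely many inclusions $C\sqsubseteq D$ and assertions $C(a)$, $r(a,b)$. We make no unique name assumption, which is immaterial in $\mathcal{ALC}$.

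**Definition 3.1** (counterfactual depth). A *grading* $g$ maps concept names to $\mathbb N\cup\{\infty\}$. The *depth* of a name $A$ is $g(A)$, and $\top,\bot$ have depth $0$. Negation adds one, $\exists r$ leaves the depth unchanged, and $\sqcap,\sqcup$ take the maximum. $\mathcal L_k$ is the set of concepts of depth at most $k$.

The case of interest is the *plain* grading $g=0$, where depth is the nesting depth of negation. Other gradings are convenient in proofs. They also let the engineer exclude a name from solutions, by giving it grade $\infty$. Our upper bounds hold for all gradings, and our lower bounds hold for the plain one.

**Definition 3.2** (learning problem). A *learning problem* consists of $\mathcal K$ and two sets $E^+,E^-$ of its individuals. A *solution* is a concept $H$ such that $\mathcal K\models H(a)$ for all $a\in E^+$ and $\mathcal K\models\neg H(b)$ for all $b\in E^-$. The problem is *$k$-solvable* if it has a solution in $\mathcal L_k$. It is *lifted* if $\mathcal A$ has no role assertions.

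A concept $C$ is *$k$-definable modulo $\mathcal T$* if $\mathcal T\models C\equiv H$ for some $H\in\mathcal L_k$. This is the lifted problem with $\mathcal A=\{C(a),\neg C(b)\}$, $E^+=\{a\}$ and $E^-=\{b\}$.

*Example 3.1.* The concept $\forall r.A$ has plain depth 2. Modulo $\{\top\sqsubseteq\exists r.\top,\ \exists r.A\sqsubseteq\forall r.A\}$ it is $0$-definable, by $\exists r.A$.

**Definition 3.3** (obstruction). Relations $S_0,\dots,S_k$ on an interpretation form a *nested simulation* if $x\,S_j\,y$ implies:

1. every name of grade at most $j$ that holds at $x$ holds at $y$;
2. for each $r$-successor $x'$ of $x$ there is an $r$-successor $y'$ of $y$ with $x'\,S_j\,y'$ (the *forth* condition);
3. $y\,S_{j-1}\,x$, if $j>0$.

An *obstruction* consists of a model of $\mathcal T$, a nested simulation on it, and two assignments $\alpha,\beta$ of the individuals. Each assignment must satisfy $\mathcal A$, and $\alpha(a)\,S_k\,\beta(b)$ must hold for some $a\in E^+$, $b\in E^-$.

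The points of the *canonical model* $\mathcal M$ of $\mathcal T$ are the complete theories, over the symbols of $\mathcal K$, of elements of models of $\mathcal T$. There is an $r$-edge from $x$ to $y$ if $\exists r.C\in x$ for all $C\in y$. As usual, $C$ holds at $x$ iff $C\in x$. The sets $\{x\mid C\in x\}$ generate a compact Hausdorff topology. Put $x\preceq_j y$ if $x\cap\mathcal L_j\subseteq y$, and let $\approx_j$ be the associated equivalence. These relations are closed, and ${\preceq_{j+1}}\subseteq{\approx_j}$.

**Proposition 3.1.** *A learning problem has an obstruction iff it is not $k$-solvable. In that case it has one on $\mathcal M$ with $S_j={\preceq_j}$.*

**Proof:** see Appendix. □

## 4 Deciding whether $k$ levels suffice

We show that obstructions can be made finite. For this we first set the roles aside and look only at the preorders.

A *frame* is a set with a colouring by a fixed finite set of colours, and with preorders $\preceq_0,\dots,\preceq_k$ such that ${\preceq_{j+1}}\subseteq{\approx_j}$. List its relations from finest to coarsest:
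$$R_1,\dots,R_{2k+2}\;=\;\approx_k,\ \preceq_k,\ \approx_{k-1},\ \dots,\ \approx_0,\ \preceq_0 .$$
Each $R_i$ is contained in $R_{i+1}\cap R_{i+1}^{-1}$. A frame is *compact* if it carries a compact Hausdorff topology in which all colour classes and relations are closed.

**Definition 4.1** (pattern). *Patterns* are built from $\top$ and the colours using $\wedge$ and the diamonds $\langle R_i\rangle$. The pattern $\langle R_i\rangle\varphi$ holds at $x$ if $\varphi$ holds at some $y$ with $x\,R_i\,y$. We write $\varphi\models\psi$ for entailment over all frames.

**Proposition 4.1.**

(a) *Every infinite sequence of patterns contains a pattern that entails an earlier one.*

(b) *Every point $x$ of a compact frame satisfies a pattern $\varphi_x$ that entails all patterns true at $x$.*

(c) *Every closed set $X$ in a compact frame contains points $x_1,\dots,x_n$ such that each pattern true somewhere in $X$ is entailed by some $\varphi_{x_l}$.*

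**Proof:** see Appendix. □

**Theorem 4.1.** *A learning problem that is not $k$-solvable has a finite obstruction. Hence $k$-solvability is decidable, uniformly in $k$.*

**Proof:** see Appendix. □

The decision procedure runs two searches in parallel, one for a solution in $\mathcal L_k$ and one for a finite obstruction. Exactly one of them succeeds. Under the plain grading, unrestricted solvability is decidable [3], so the least sufficient number of levels is computable.

## 5 Learning from lifted examples

### 5.1 Chains

A problem is $k$-solvable iff it is so for each pair of a positive and a negative example (see the proof of Proposition 3.1). In a consistent lifted problem, a pair gives two concepts $P$ and $N$. We must find a *separator*, that is, a concept $H$ with $\mathcal T\models P\sqsubseteq H$ and $\mathcal T\models N\sqsubseteq\neg H$.

By naming subconcepts with fresh names of grade $\infty$, we may assume that $P,N$ are Boolean combinations of names and that $\mathcal T$ is *flat*. This means that each axiom has one of the forms
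$$B\sqsubseteq B',\qquad B\sqsubseteq\exists r.B',\qquad B\sqsubseteq\forall r.B',$$
where $B,B'$ are Boolean combinations of names.

A *type* is a set of names that satisfies the axioms of the first form. A type $\tau'$ is *$r$-compatible* with $\tau$ if, for every axiom $B\sqsubseteq\forall r.B'$ such that $\tau$ satisfies $B$, the type $\tau'$ satisfies $B'$.

**Definition 5.1** (chain). A *chain* is a sequence $\tau_0\,\ell_1\,\tau_1\cdots\ell_m\,\tau_m$ of types joined by *links* $\ell_p\in\{0,\dots,k\}$. By convention $\ell_0=0$. For positions $u<v$, the *strengths* are
$$s(u,v)=\min(\ell_{u+1},\dots,\ell_v),\qquad s(v,u)=s(u,v)-1,\qquad s(u,u)=k .$$
The chain is *coherent* if $A\in\tau_u$ and $s(u,v)\ge g(A)$ imply $A\in\tau_v$.

A link $j$ stands for $\preceq_j$. For each $j$, the relation $s(u,v)\ge j$ is transitive.

**Definition 5.2** (unfolding). Let $[u,v]$ be the largest interval around position $p$ whose inner links are all at least $\ell_p$. The *unfolding at $p$* begins with a copy of the positions $p,\dots,v$ and of the links between them. We call this copy a *segment*. If $\ell_p=0$, the unfolding ends there. Otherwise it continues with a link $\ell_p-1$, followed by the unfolding at $u$. The *parent* of a copied position is its original.

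The recursion terminates because $\ell_u<\ell_p$. The unfolding at $0$ is a copy of the whole chain.

*Example 5.1.* Let $k=2$, and show only the links. Unfolding $(2)$ at position 1 gives $(1,2)$. Unfolding this at position 1 gives $(2,0,1,2)$. Repeating the two steps makes the chain grow without bound.

A *demand* of a chain is a position $p$ together with an axiom $B\sqsubseteq\exists r.B'$ such that $\tau_p$ satisfies $B$. An *answer* is a chain with the links of the unfolding at $p$, in which the first type satisfies $B'$ and every type is $r$-compatible with the type of its parent. For a set $\mathcal C$ of chains, $\mathrm{Pre}(\mathcal C)$ is the set of coherent chains all of whose demands have an answer in $\mathcal C$.

Write $x\preceq_j^n y$ if every concept in $\mathcal L_j$ of role depth at most $n$ that holds at $x$ also holds at $y$. Let $\mathcal C_n$ be the set of chains for which some model of $\mathcal T$ has elements $x_p$ of type $\tau_p$ with $x_{p-1}\preceq^n_{\ell_p}x_p$ for all $p\ge1$.

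**Proposition 5.1.**

(a) *A separator in $\mathcal L_k$ of role depth at most $n$ exists iff $\mathcal C_n$ contains no chain $\tau\,k\,\tau'$ in which $\tau$ satisfies $P$ and $\tau'$ satisfies $N$.*

(b) *$\mathcal C_{n+1}=\mathrm{Pre}(\mathcal C_n)$.*

(c) *If $\mathcal C\subseteq\mathrm{Pre}(\mathcal C)$, then $\mathcal C\subseteq\mathcal C_n$ for all $n$.*

**Proof:** see Appendix. □

### 5.2 Bounding the role depth

We use the fast-growing functions $F_\alpha$ and the classes of [15]. The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. For $\alpha=\omega^\omega$ these are the multiply recursive functions. For $\alpha=\varepsilon_0$ they are the functions provably total in Peano arithmetic. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha\circ f$ for some $f\in\mathscr F_{<\alpha}$. For these two ordinals, no $\mathbf F_\alpha$-hard problem has a time bound in $\mathscr F_{<\alpha}$.

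For words over $\{0,\dots,d\}$, write $a_1\cdots a_m\le_{\rm p}y$ if $y=z_1a_1\cdots z_ma_m$, where no letter of $z_i$ exceeds $a_i$. A sequence of words is *bad* if no word is $\le_{\rm p}$ a later one.

**Fact 5.1** ([14, Proposition 4.1], with [15, Section 4]). *For each strictly increasing elementary function $h$ there is $f\in\mathscr F_{<\varepsilon_0}$ such that every bad sequence $w_0,w_1,\dots$ with $|w_n|\le h^n(n_0)$ has length at most $F_{\varepsilon_0}(f(d+n_0))$.*

**Theorem 5.1.** *For lifted problems, $k$-solvability is in $\mathbf F_{\varepsilon_0}$ when $k$ is part of the input. For $k\le1$ it is ExpTime-complete.*

**Proof:** see Appendix. □

## 6 The price of bounded nesting

**Theorem 6.1.** *Under the plain grading, $k$-definability modulo a general T-box is $\mathbf F_{\varepsilon_0}$-hard when $k$ is part of the input. For $k=2$ it is $\mathbf F_{\omega^\omega}$-hard.*

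The theorem is the composition of Propositions 6.1–6.3 below.

### 6.1 Cell machines

A *priority channel system* has a finite control and FIFO channels over $\{0,\dots,d\}$. At any time, a letter may be erased if the next newer letter is at least as large. With the oldest letter written first, erasures turn $y$ into $x$ iff $x\le_{\rm p}y$ [14, Lemma 3.3].

**Fact 6.1.** *Reachability of a control state from empty channels is $\mathbf F_{\varepsilon_0}$-hard for priority channel systems [14, Section 5]. It is $\mathbf F_{\omega^\omega}$-hard for systems with one channel over a finite alphabet in which any letter may be lost [15, 16].*

**Definition 6.1** (cell machine). A *cell machine* with parameter $d$ has a finite control, with an initial state $q_0$ that has no incoming transitions and a final state $q_f$. It stores a list of *cells*, newest first, which is initially empty. Each cell holds a set of symbols. A cell that holds the special symbol $\bullet$ is *flagged*. Consecutive cells are joined by links, which define strengths as in Definition 5.1, with $k=2d+2$.

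There are two kinds of instruction, for $j\in\{0,2,\dots,2d\}$.

- $\mathsf{write}(\sigma,j)$ prepends a cell holding $\sigma$. If the previous newest cell was written with level $j'$, the link between the two is $\min(j+1,j')$.
- $\mathsf{read}(\sigma,j)$, for $\sigma\ne\bullet$, changes only the flags. Afterwards, a cell $u$ is flagged iff it holds $\sigma$ and $s(u,v)\ge j$ for some previously flagged cell $v$.

The machine *accepts* if it can reach $q_f$ with at least one flagged cell.

**Proposition 6.1.** *Acceptance by cell machines is $\mathbf F_{\varepsilon_0}$-hard. For $d=0$ it is $\mathbf F_{\omega^\omega}$-hard.*

**Proof:** see Appendix. □

### 6.2 From machines to T-boxes

Let $k=2d+2$. Replace each $\mathsf{write}(\sigma,j)$ by a sequence of transitions
$$\mathsf{cut}(k-1),\ \mathsf{cut}(k-2),\ \dots,\ \mathsf{cut}(j)$$
through fresh control states.

Give each cell an *exposure*. A transition $\mathsf{cut}(j)$ replaces every exposure $e$ by $\min(e,j)$. The last cut of $\mathsf{write}(\sigma,j)$ also creates the new cell, with exposure $j$. The link of the new cell is the exposure that the previous newest cell had just before this cut, which agrees with Definition 6.1. The exposure of each older cell is the minimum of its newer neighbour's exposure and the link between the two.

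The T-box uses the following concept names.

| Names | Grade | Purpose |
|---|---|---|
| control states $q$ | $0$ | current state |
| $O_j$ | $j$ | marks the copy that $\mathsf{cut}(j)$ retains |
| $M_j$ | $j$ | no flag is reachable with strength $j$ |
| $V$ | $k$ | ties $Z$ to $Y$ |
| $X,Y,Z$ | $\infty$ | the elements that drive the run |
| $P_{\sigma,e}$, $0\le e\le 2d$ | $\infty$ | a cell holding $\sigma$, with exposure $e$ |

For all $e$ and $j$, it contains

**(A0)** $q_0\sqsubseteq Y\sqcup Z$, $\quad Y\sqsubseteq V$, $\quad P_{\bullet,e}\sqsubseteq\neg q_f\sqcap\neg M_j$.

Each transition, say from $q$ to $q'$, has its own role $r$ and contributes the following axioms.

**(A1)** In all cases: $q\sqsubseteq\forall r.q'$ and $Z\sqsubseteq\forall r.(\neg V\sqcup Z)$.

**(A2)** For $\mathsf{cut}(j)$ with $j$ odd: $Y\sqsubseteq\forall r.(O_j\sqcap Y)$. In addition, $q\sqcap Z\sqsubseteq\exists r.X$ if $j=k-1$, and $q\sqcap X\sqsubseteq\exists r.X$ otherwise.

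**(A3)** For $\mathsf{cut}(j)$ with $j$ even: $q\sqcap Y\sqsubseteq\exists r.Y$ and $X\sqsubseteq\forall r.(O_j\sqcap X)$. If this is the last cut of $\mathsf{write}(\sigma,j)$, the second axiom is instead $X\sqsubseteq\forall r.(O_j\sqcap P_{\sigma,j})$.

**(A4)** For every $\mathsf{cut}(j)$ and every symbol $\rho$: $P_{\rho,e}\sqsubseteq\forall r.P_{\rho,e}$ if $e<j$, and $P_{\rho,e}\sqsubseteq\forall r.(\neg O_j\sqcup P_{\rho,j})$ if $e\ge j$.

**(A5)** For $\mathsf{read}(\sigma,j)$: $q\sqcap Y\sqsubseteq\exists r.Y$, $\ P_{\sigma,e}\sqcap\neg M_j\sqsubseteq\forall r.P_{\bullet,e}$, and $P_{\rho,e}\sqsubseteq\forall r.P_{\rho,e}$ for all $\rho\neq\bullet$.

The idea is that reversing a nested simulation weakens it by exactly one level. Two elements take turns at the front of the chain, and each turn is a reversal. They stop when the link behind the front has the desired strength.

**Proposition 6.2.** *The concept $q_0\sqcap\neg Z$ is $k$-definable modulo this graded T-box iff the machine accepts.*

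**Proof:** see Appendix. □

It remains to remove the grades. Take a fresh name $G_0$ and fresh roles $t$ and $r_A$, one for each name $A$. Put $G_{j+1}=\exists t.\neg G_j$. Let $^*$ replace each name $A$ by $\exists r_A.G_{\hat g(A)}$, where $\hat g(A)=\min(g(A),k+1)$.

**Proposition 6.3.** *Suppose that the left-hand side of every axiom of $\mathcal T$ has a concept name as a conjunct. Then $C$ is $k$-definable modulo $\mathcal T$ under $g$ iff $C^*$ is $k$-definable modulo $\mathcal T^*$ under the plain grading.*

**Proof:** see Appendix. □

Axioms (A0)–(A5) have the required form, so Theorem 6.1 follows.

**Corollary 6.1.** *There is a fixed concept $C$, of role depth 4 and plain depth 4, with the following property. No multiply recursive function of $|\mathcal T|$ bounds the least role depth of an $\mathcal L_2$-definition of $C$, where $\mathcal T$ ranges over the general T-boxes modulo which one exists.*

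**Proof:** Take $C=(q_0\sqcap\neg Z)^*$ with $k=2$. Given such a bound, we could test all concepts up to that role depth, up to equivalence. This would solve an $\mathbf F_{\omega^\omega}$-hard problem in multiply recursive time. □

## 7 Conclusion

It is decidable whether an $\mathcal{ALC}$ learning problem can be solved with a given number of levels of counterfactuals. For lifted examples and general T-boxes, the cost jumps as soon as exceptions may have exceptions. Moreover, saving two levels can increase the role depth beyond every multiply recursive bound. A learner that fixes the nesting and deepens its hypotheses therefore has no practical worst-case stopping bound.

We have not determined the exact complexity for fixed $k\ge2$, or for A-boxes with role assertions. We also leave open the variant in which negative examples need only be uncovered.

## Appendix: Proofs

### Proposition 3.1

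By induction on concepts, $x\,S_j\,y$ implies that every $\mathcal L_j$-concept true at $x$ is true at $y$. So an obstruction excludes a solution.

The relations $\preceq_j$ form a nested simulation on $\mathcal M$. Conditions 1 and 3 are immediate. For the forth condition, let $x\preceq_jy$ and let $x'$ be an $r$-successor of $x$. Each $H\in x'\cap\mathcal L_j$ holds at some $r$-successor of $y$. These concepts are closed under conjunction, and the $r$-successors of $y$ form a closed set. By compactness, one successor satisfies them all.

Now suppose that the problem is not $k$-solvable. If each pair $(a,b)\in E^+\times E^-$ had a solution $H_{ab}\in\mathcal L_k$, then the disjunction over $a$ of the conjunctions over $b$ of the $H_{ab}$ would solve the whole problem. So some pair $(a,b)$ has none.

Let $\Phi=\{H\in\mathcal L_k\mid\mathcal K\models H(a)\}$. By compactness, $\mathcal K$ has a model $\mathcal J$ in which $b$ satisfies $\Phi$. Let $\Psi$ be the set of $\mathcal L_k$-concepts false at $b^{\mathcal J}$. It is closed under disjunction and disjoint from $\Phi$. Hence $\mathcal K$ has a model $\mathcal I$ in which $a$ falsifies all of $\Psi$. Let $\alpha$ and $\beta$ send each individual to its theory in $\mathcal I$ and in $\mathcal J$, respectively. Both assignments satisfy $\mathcal A$ in $\mathcal M$, and $\alpha(a)\preceq_k\beta(b)$. □

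### Proposition 4.1

In a compact frame, each pattern defines a closed set, because projections of compact sets are closed. Let $\mathcal P_i$ be the set of patterns that use only $R_1,\dots,R_i$. We prove (a)–(c) for $\mathcal P_i$ by induction on $i$. Order patterns by putting consequences below the patterns that entail them. Then (a) says that $\mathcal P_i$ is a well-quasi-order (wqo).

*Part (c) follows from (a) and from (b) at the points of $X$.* The patterns true somewhere in $X$ form a downward closed subset of a wqo. Such a set is a finite union of directed sets. By compactness, the patterns of each directed set hold together at some $x_l\in X$, and then $\varphi_{x_l}$ entails them.

For $i=0$, parts (a) and (b) are trivial. Let $i>0$ and $R=R_i$. We use $\lambda$ for members of $\mathcal P_{i-1}$, and $\lambda_x$ for the strongest one true at $x$.

*Part (a).* For $h<i$ we have $R_h\subseteq R\cap R^{-1}$. Hence
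$$\langle R_h\rangle(\varphi\wedge\langle R\rangle\psi)\equiv\langle R_h\rangle\varphi\wedge\langle R\rangle\psi .$$
So every pattern in $\mathcal P_i$ is equivalent to a *tree*
$$\theta=\lambda\wedge\langle R\rangle\theta_1\wedge\dots\wedge\langle R\rangle\theta_n,$$
where the $\theta_l$ are trees. By Kruskal's theorem, finite trees labelled in the wqo $\mathcal P_{i-1}$ form a wqo under homeomorphic embedding. If $\theta$ embeds in $\theta'$, then $\theta'\models\langle R\rangle\theta$, since $R$ is a preorder. If moreover the root label of $\theta'$ entails $\lambda$, then $\theta'\models\lambda\wedge\langle R\rangle\theta\equiv\theta$. A product of two wqos is a wqo, so (a) follows.

*Part (b) when $R$ is some $\approx_j$.* Every tree flattens to a conjunction of patterns of the forms $\lambda$ and $\langle R\rangle\lambda$. Apply (c) for $\mathcal P_{i-1}$ to the $R$-class of $x$, obtaining points $x_l$. Then $\lambda_x\wedge\bigwedge_l\langle R\rangle\lambda_{x_l}$ is a strongest pattern at $x$.

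*Part (b) when $R$ is some $\preceq_j$.* Here $R_{i-1}$ is $\approx_j$. Put
$$D(x)=\{\theta\in\mathcal P_i\mid x\text{ satisfies }\langle R\rangle\theta\}.$$
If $x\,R\,y$, then $D(y)\subseteq D(x)$. Downward closed subsets of a wqo are well founded under inclusion, so we may use induction on $D(x)$.

The set $Y=\{y\mid x\,R\,y,\ D(y)=D(x)\}$ is closed and nonempty. By compactness, each $R$-chain in $Y$ has an upper bound in $Y$. So $Y$ has an $R$-maximal point $y^*$. Put
$$\Lambda=\{\lambda\mid y^*\text{ satisfies }\langle\approx_j\rangle\lambda\}.$$

We claim that every $\lambda$ true at some $y\in Y$ belongs to $\Lambda$. For any $\theta_1,\dots,\theta_n\in D(x)$, the pattern $\lambda\wedge\bigwedge_l\langle R\rangle\theta_l$ holds at $y$. It therefore belongs to $D(x)=D(y^*)$. By compactness, some $z$ with $y^*R\,z$ satisfies $\lambda$ and has $D(z)\supseteq D(x)$. Then $z\in Y$, so $z\approx_jy^*$ by maximality. This proves the claim.

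Let $X$ be the set of points $z$ with $x\,R\,z$ that satisfy some $\lambda\notin\Lambda$. Up to equivalence, the complement of $\Lambda$ has finitely many minimal members, so $X$ is closed. By the claim, $X$ is disjoint from $Y$. Thus $D(z)\subsetneq D(x)$ for all $z\in X$, and (b) holds at these points by induction. Part (c) gives $\varphi_1,\dots,\varphi_n\in D(x)$ such that every $\mathcal P_i$-pattern true somewhere in $X$ is entailed by one of them. The pattern
$$\psi=\lambda_{y^*}\wedge\langle R\rangle\varphi_1\wedge\dots\wedge\langle R\rangle\varphi_n$$
holds at $y^*$.

We show that $\psi\models\langle R\rangle\theta$ for every tree $\theta=\lambda\wedge\bigwedge_l\langle R\rangle\theta_l$ in $D(x)$, by induction on $\theta$.

- If $\lambda\notin\Lambda$, then $\theta$ holds somewhere in $X$, so one of $\varphi_1,\dots,\varphi_n$ entails it.
- If $\lambda\in\Lambda$, then $\lambda_{y^*}\models\langle\approx_j\rangle\lambda$. Also $\theta_l\in D(x)$, so $\psi\models\langle R\rangle\theta_l$ by induction. Points related by $\approx_j$ satisfy the same patterns of the form $\langle R\rangle\theta_l$. Hence $\psi\models\langle\approx_j\rangle\theta$, which entails $\langle R\rangle\theta$.

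Therefore $\lambda_x\wedge\langle R\rangle\psi$ holds at $x$ and entails every tree true at $x$. □

### Theorem 4.1

Take the obstruction on $\mathcal M$ given by Proposition 3.1. Colour each point by the set of subconcepts of $\mathcal K$ that it contains. This makes $\mathcal M$ a compact frame.

Consider the points given by Proposition 4.1(c) for the whole space, together with all values of $\alpha$ and $\beta$. For each such point $x$, add finitely many witnesses for the diamonds of $\varphi_x$. We obtain a finite subframe $U$ in which each of these points $x$ still satisfies $\varphi_x$.

Say that $u\in U$ *covers* $y\in\mathcal M$ if $u$ satisfies $\varphi_y$ in $U$. Then $u$ and $y$ have the same colour. Every point of $\mathcal M$ is covered, and the values of $\alpha$ and $\beta$ cover themselves.

Interpret the concept names on $U$ as in $\mathcal M$. Put an $r$-edge from $u$ to $u'$ iff $u'$ covers some $r$-successor of $u$ in $\mathcal M$. The $r$-successors of $u$ then have the same set of colours in $U$ as in $\mathcal M$. By induction, every subconcept of $\mathcal K$ has the same truth value at $u$ in both structures. So $U$ is a model of $\mathcal T$. The assignments $\alpha,\beta$ satisfy the concept assertions for the same reason. They satisfy the role assertions because their values cover themselves.

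It remains to check the forth condition for the restriction of $\preceq_j$ to $U$. Let $u\preceq_jv$, and let $u'$ cover an $r$-successor $y$ of $u$. In $\mathcal M$, the point $v$ has an $r$-successor $y'$ with $y\preceq_jy'$. Hence $\varphi_y\models\langle\preceq_j\rangle\varphi_{y'}$. So some $v'\in U$ with $u'\preceq_jv'$ covers $y'$, and $v'$ is an $r$-successor of $v$ in $U$.

Thus $U$ is a finite obstruction. Solutions and finite obstructions can both be enumerated and checked, which gives decidability. □

### Proposition 5.1

Over the finite signature, there are finitely many concepts of each role depth up to equivalence. It follows in the usual way that $x\preceq_j^ny$ holds iff all of the following do:

- names of grade at most $j$ are preserved from $x$ to $y$;
- if $n>0$, the forth condition holds with $\preceq_j^{n-1}$ on the successors;
- if $j>0$, then $y\preceq_{j-1}^nx$.

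In particular, elements witnessing that a chain is in $\mathcal C_n$ satisfy $x_u\preceq_j^nx_v$ whenever $s(u,v)\ge j\ge0$.

*(a)* Such a chain excludes a separator. Suppose there is none. For each instance of $P$ in a model of $\mathcal T$, form the conjunction of its $\mathcal L_k$-concepts of role depth at most $n$. The disjunction of these conjunctions is a separator.

*(b)* We first prove a property of unfoldings.

(∗) *If $a'$ has parent $a$ and $s(a,b)\ge j\ge0$, then some $b'$ with parent $b$ satisfies $s(a',b')\ge j$.*

Use induction on the number of segments after that of $a'$. Suppose that the segment of $a'$ copies $p,\dots,v$, with $[u,v]$ as in Definition 5.2. If $p\le b\le v$, take the copy of $b$ in this segment. Otherwise, the path from $a$ to $b$ crosses either $\ell_p$ backwards or $\ell_{v+1}<\ell_p$ forwards. In both cases $j\le\ell_p-1$. So there is a next segment, and it copies all of $[u,v]$. Its copy $a''$ of $a$ satisfies $s(a',a'')=\ell_p-1\ge j$. Apply the induction hypothesis to $a''$ and use transitivity. This proves (∗).

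Let a chain be in $\mathcal C_{n+1}$, witnessed by elements $x_0,\dots,x_m$. It is coherent. Given a demand at $p$, choose an $r$-successor of $x_p$ that satisfies $B'$. Continue along the unfolding by the forth condition. This is possible inside each segment. It is also possible between segments, because $x_u\preceq^{n+1}_{\ell_p}x_v$ implies $x_v\preceq^{n+1}_{\ell_p-1}x_u$. The types of the chosen successors form an answer in $\mathcal C_n$.

Conversely, let a chain be in $\mathrm{Pre}(\mathcal C_n)$. For each demand, take a model witnessing an answer, and form the disjoint union of these models. Add new elements $x_0,\dots,x_m$ with the given types. Join each $x_a$, by the role of the demand, to the witnesses of all positions with parent $a$. The result is a model of $\mathcal T$.

By induction on $j$, the inequality $s(a,b)\ge j$ implies $x_a\preceq_j^{n+1}x_b$. Indeed, names are preserved by coherence, the forth condition is (∗), and $s(b,a)\ge j-1$ gives the third condition. So the chain is in $\mathcal C_{n+1}$.

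*(c)* The types occurring in $\mathcal C$ form a model of $\mathcal T$, with $r$-edges given by $r$-compatibility. By coherence, this model witnesses $\mathcal C\subseteq\mathcal C_0$. Now apply (b) and the monotonicity of $\mathrm{Pre}$. □

### Theorem 5.1

The sets $\mathcal C_n$ decrease. By Proposition 5.1(b), they are constant from the first $n^*$ with $\mathcal C_{n^*}=\mathcal C_{n^*+1}$. By Proposition 5.1(a), it suffices to compute $\mathcal C_{n^*}$.

Let $K$ be the input size, including $k$. Up to concepts of role depth $n$, there are at most $c_n$ kinds of element, where $c_0=2^K$ and $c_{n+1}=2^{K+Kc_n}$. Elements of different models can be combined by disjoint union. Hence $\mathcal C_n$ is accepted by a nondeterministic automaton whose states are the kinds that are satisfiable with respect to $\mathcal T$.

For $n<n^*$, choose a shortest chain $w_n\in\mathcal C_n\setminus\mathcal C_{n+1}$. By the product and subset constructions, it has at most $c_n2^{c_{n+1}}$ positions. This is at most $h^n(n_0)$, for a fixed elementary $h$ and an $n_0$ elementary in $K$.

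Number the types $0,\dots,T-1$, and encode position $p$ by the letter $(k-\ell_p)T+\tau_p$. Suppose that the code of $w$ is $\le_{\rm p}$ the code of $w'$. Then the positions of $w$ map increasingly to positions of $w'$ with the same types. All links between the images of $p-1$ and $p$ are at least $\ell_p$. So $w'\in\mathcal C_n$ implies $w\in\mathcal C_n$.

For $n<n'<n^*$ we have $w_{n'}\in\mathcal C_{n+1}$ and $w_n\notin\mathcal C_{n+1}$. The codes of the $w_n$ therefore form a bad sequence. Fact 5.1 gives $n^*\le F_{\varepsilon_0}(f(K))$ for some $f\in\mathscr F_{<\varepsilon_0}$.

We construct the automata until two consecutive ones are equivalent. This takes time primitive recursive in $n^*+K$, and $\mathbf F_{\varepsilon_0}$ absorbs this overhead [15, Section 4].

For $k=1$, unfolding the link sequence $(1)$ repeatedly produces only $(1)$ and $(0,1)$. For $k=0$, unfolding $(0)$ produces chains with at most two positions. In both cases only exponentially many chains are relevant, so the iteration takes exponential time.

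For hardness, let $\mathcal A=\{D(a),D(b)\}$, with $a$ positive and $b$ negative. This problem is $k$-solvable iff $D$ is unsatisfiable with respect to $\mathcal T$, which is ExpTime-hard [17]. □

### Proposition 6.1

*Step 1: one channel, with losses only at reads.* Consider systems in which each letter $a$ has a priority $\pi(a)\in\{0,\dots,d\}$. Reading $a$ turns a content $zay$ into $y$, where $z$ is any word whose letters have priority at most $\pi(a)$. There are no other losses.

For a priority channel system, this semantics gives the same reachable control states. Each such read is a sequence of erasures followed by an ordinary read. Conversely, erasures can be postponed by keeping a $\le_{\rm p}$-larger content: $x\le_{\rm p}y$ implies $xa\le_{\rm p}ya$, and $ax\le_{\rm p}y$ implies $y=zay'$ with $z$ as above and $x\le_{\rm p}y'$. The same argument with subwords treats arbitrary losses, using $d=0$.

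Several channels are stored in one as
$$\vdash_1y_1\dashv_1\cdots\vdash_my_m\dashv_m .$$
The letters $\vdash_i$ get a new highest priority, and the letters $\dashv_i$ a new lowest one. An instruction is simulated by one rotation, which does the following for each $i$ in turn:

1. read and rewrite $\vdash_i$;
2. perform the instruction, if it reads from channel $i$;
3. read and rewrite any number of ordinary letters;
4. perform the instruction, if it writes to channel $i$;
5. read and rewrite $\dashv_i$.

When $\vdash_i$ is read, its only occurrence is the oldest letter, so nothing is skipped. An ordinary read cannot pass the next $\vdash$. The letter $\dashv_i$ can be read only when $y_i$ is exhausted. So a rotation performs the instruction together with legal erasures, and it can copy without loss. Control-state reachability is preserved.

*Step 2: simulation by cells.* Put $j_a=2(d-\pi(a))$. The cell machine begins with $\mathsf{write}(\bullet,2d)$. It simulates writing $a$ by
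$$\mathsf{write}(\square,j_a),\quad\mathsf{write}(a,j_a),\quad\mathsf{write}(\bar a,2d),$$
and reading $a$ by $\mathsf{read}(a,j_a),\ \mathsf{read}(\bar a,j_a)$. Here $\square$ and the barred letters are new symbols.

The three links created for $a$ are $\min(j_a+1,2d)$, $j_a$ and $j_a$. Thus the $a$-cell has the link $j_a$ on both sides. All three links created for a letter $b$ are at least $j_a$ iff $\pi(b)\le\pi(a)$.

Call the first cell ever written and the barred cells *end cells*. An end cell represents the word of channel letters written after it. We claim that, after simulating any control path, the flagged cells are exactly the end cells that represent the possible channel contents.

Writing preserves this claim. Consider reading $a$. No strength of at least $j_a$ can cross a link $j_a$ backwards. So the first read flags an $a$-cell exactly when there is an older flagged end cell and all channel letters in between have priority at most $\pi(a)$.

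The second read flags the $\bar a$-partners of these cells. It flags nothing else. Indeed, if an $\bar a$-cell reaches a flagged $a$-cell with strength at least $j_a$, then that cell is older. The $\bar a$-cell's own partner is then either that cell or lies in between, so it was flagged too.

This proves the claim. The cell machine thus accepts iff the target state is reachable, and Fact 6.1 applies. □

### Proposition 6.2

**Suppose that the machine accepts.** Assume that $q_0\sqcap\neg Z$ is not $k$-definable. By Proposition 3.1, $\mathcal M$ has points $y\preceq_kz$ such that $y$ satisfies this concept and $z$ does not. Since $q_0$ has grade $0$, we get $z\in Z$. By (A0), $y\in Y$.

Along an accepting run, we maintain the following points of $\mathcal M$.

- Points $y\in Y$ and $z\in Z$ with $y\preceq_kz$.
- During an unfinished write whose latest cut was $j$, a point $x\in X$. It satisfies $x\preceq_jy$ if $j$ is odd, and $y\preceq_jx$ if $j$ is even.
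- Points $c_1,\dots,c_m$ for the cells, with consecutive ones related by $\preceq_\ell$, where $\ell$ is their link. If cell $i$ holds $\rho$ and has exposure $e_i$, then $c_i\in P_{\rho,e_i}$.

The *leader* is $x$ after an odd cut, and $y$ otherwise. We also maintain that the leader satisfies the current control state and, if $m>0$, that it is $\preceq_{e_1}c_1$. It is then $\preceq_{e_i}c_i$ for every $i$, and all the listed points satisfy the control state.

Consider $\mathsf{cut}(j)$, with role $r$. Let $u$ be the leader. The *actor* $v$ is $z$ if $j=k-1$, and otherwise the one of $x,y$ that is not the leader. We have $u\preceq_{j+1}v$, and hence $v\preceq_ju$.

By (A2) or (A3), $v$ has an $r$-successor $v'$ that lies in $X$ if $j$ is odd and in $Y$ if $j$ is even. This is the new leader, and it satisfies the next state by (A1). The forth condition gives an $r$-successor $u'$ of $u$ with $v'\preceq_ju'$. By the same axioms, $u'\in O_j$, and $u'$ is the new $y$, the new $x$ or the new cell, as appropriate.

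Applying the forth condition along the cells gives successors $c_i'$ with the same links and with $u'\preceq_{e_i}c_i'$. If $e_i\ge j$, then $c_i'\in O_j$. So (A4) gives every $c'_i$ its symbols with exposure $\min(e_i,j)$.

Finally, the new $y$ is an $r$-successor of the old one. Hence $z$ has an $r$-successor that is $\preceq_k$-above it. This successor is in $V$, and therefore in $Z$ by (A1). The invariant is restored.

For $\mathsf{read}(\sigma,j)$, take a successor of $y$ in $Y$, and obtain successors of $z$ and of the $c_i$ by the forth condition. Suppose that cell $i$ holds $\sigma$ and reaches a flagged cell $l$ with strength at least $j$. Then $c_i\preceq_jc_l$ and $c_l\notin M_j$, so $c_i\notin M_j$. By (A5), the successor of $c_i$ is flagged. All other symbols are retained by (A5).

At the end of the run, some point satisfies $q_f$ and some $P_{\bullet,e}$. This contradicts (A0).

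**Suppose that the machine does not accept.** We associate a chain with every finite run. Some of its positions are designated as $y$, $z$, the cells and, during a write, $x$. We maintain three conditions.

1. Position $z$ directly follows $y$, with link $k$. The link after $z$, if any, is less than $k$.
2. The leader is position $0$. During an unfinished write whose latest cut was $j$, the other one of $x,y$ is at a position $p$ with $\ell_p=j$ and $\ell_1,\dots,\ell_{p-1}>j$.
3. The cells occur in order, with the same strengths between them as in the machine. The exposure of a cell at position $u$ is $s(0,u)$.

The types contain exactly the following names.

- Every position has the current state.
- Position $y$ has $Y,V$, position $z$ has $Z,V$, and position $x$ has $X$.
- Each cell has the names $P_{\rho,e}$ for its symbols and its exposure.
- Position $u$ has $M_j$ iff there is no flagged cell $v$ with $s(u,v)\ge j$.
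- Directly after $\mathsf{cut}(j)$, the positions of the second segment, described below, have $O_j$.

The initial chain is $y\,k\,z$. For a read, unfold at $0$, keep all designations and update the flags.

For $\mathsf{cut}(j)$, unfold at the actor's position $p$. By conditions 1 and 2, $\ell_p=j+1$ and all earlier links are at least $j+1$. So the unfolding has exactly two segments, joined by a link $j$. The first copies an interval starting at $p$, and the second copies the whole chain. Designate positions as follows.

- If $j$ is odd, position $0$ becomes $x$. The copies of $y,z$ in the second segment keep their designations.
- If $j$ is even, positions $0,1$ become $y,z$. The copy of $x$ in the second segment remains $x$, or becomes the new cell if the write ends.
- The old cells are designated in the second segment only.

The links of the first segment exceed $j$, so conditions 1–3 are preserved.

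These sets of names satisfy (A0), since $q_0$ is never re-entered and $q_f$ is never reached with a flag. The chains are coherent:

- the control state is constant along the chain;
- condition 1 handles $V$;
- transitivity of strength handles $M_j$;
- every strength from the second segment to the first is less than $j$, which handles $O_j$.

The only demands are those of the outgoing transitions, placed at the actor for a cut and at $y$ for a read. We check that the chain of the extended run answers the corresponding demand. Its first type is as required, so it remains to check compatibility.

Axiom (A1) holds because the only child of $z$ that has $V$ is the new $z$. In a cut, the universal axiom of (A2) or (A3) concerns only the old leader. Its only child is in the second segment and has the required names.

For (A4), the child of a cell in the second segment has $O_j$ and the updated exposure. A cell has a child in the first segment only if its exposure exceeds $j$, and that child lacks $O_j$. In a read, (A5) holds by the definition of $M_j$.

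So the set $\mathcal C$ of all these chains satisfies $\mathcal C\subseteq\mathrm{Pre}(\mathcal C)$. By Proposition 5.1(c), the initial chain is in every $\mathcal C_n$. Its first type satisfies $q_0\sqcap\neg Z$ and its second does not. By Proposition 5.1(a), this concept is not $k$-definable. □

### Proposition 6.3

The concept $A^*$ has plain depth $\hat g(A)$. Hence substitution turns a graded $k$-definition of $C$ into a plain $k$-definition of $C^*$.

Conversely, take an obstruction to the $k$-definability of $C$. Add new elements $u_j,v_j$ for $0\le j\le k+1$, and let $G_0$ hold only at $v_0$. Add $t$-edges from $u_{j+1}$ to $v_j$, and from $v_{j+1}$ to both $u_j$ and $v_j$. By induction, $G_j$ holds at $v_j$ and fails at $u_j$.

Give each old element exactly one $r_A$-successor. It is $v_{\hat g(A)}$ if the element is in $A$, and $u_{\hat g(A)}$ otherwise. Then $A^*$ has exactly the old extension of $A$, and we may erase the old names. The old elements satisfy $\mathcal T^*$. The new ones do too, since they satisfy no left-hand side.

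Extend $S_i$ by the identity on the new elements, by the pairs $(u_j,v_j)$ with $i\le j$, and by the pairs $(v_j,u_j)$ with $i<j$. These pairs satisfy Definition 3.3 under the plain grading. The only successor not matched by the identity is the successor $u_{j-1}$ of $v_j$, and it is matched by $v_{j-1}$.

It remains to check the forth condition for $r_A$ at an old pair $x\,S_i\,y$. This is trivial if $x$ and $y$ agree on $A$.

- If only $x$ was in $A$, then $i<\hat g(A)$ by condition 1 of Definition 3.3.
- If only $y$ was in $A$, then $i\le\hat g(A)$ by conditions 1 and 3.

In both cases the two $r_A$-successors are related by $S_i$. We have obtained an obstruction for $C^*$ modulo $\mathcal T^*$. □
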